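# Efficient Optimization for Interpolated Average Precision SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

An AP-SVM is trained for average precision (AP), but it is often evaluated with the PASCAL VOC protocol, which measures *interpolated* AP. Interpolation destroys the decomposition on which the fast algorithms for loss-augmented inference rely. We show that the most violated ranking can nevertheless be found efficiently, using three complementary approaches. The first is an exact dynamic program over the precision at each positive sample. The second uses a convex relaxation to discard most of its search space. For $P$ positive and $N\ge P$ negative samples, the two together take $O((N+P^2)\log P)$ time for any choice of recall levels, which is optimal when $N\ge P^2$. For the all-point measure of VOC 2010 onwards, a square-root proximity bound gives $O(N\log P+P\sqrt N\log^{3/2}P)$ time, which is always subquadratic. The third approach solves the all-point problem to within $(2+\ln P)/P$ in $O(N\log P)$ time. We also prove that interpolation has an inherent cost. Given sorted scores, exact inference must read $\Omega(\min\{N,P^2\})$ of them, whereas $O(P\log N)$ suffice for plain AP.

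## 1 Introduction

A retrieval system is judged by the order in which it lists $P$ positive and $N$ negative samples. A structured support vector machine lets us train the system for the measure by which it will be judged, provided that we can solve the corresponding *loss-augmented inference* problem. That is, we must be able to find the ranking with the largest sum of score and loss, known as the most violated ranking.

For average precision (AP), this problem is well understood. Yue *et al.* [14] introduced the AP-SVM and showed that each negative sample can be placed among the positive samples independently of the others. This takes $O(PN+N\log N)$ time. Mohapatra *et al.* [8] observed that most of these placements maximize a unimodal function, which lowers the cost to $O(P^2+N\log N)$. A later divide-and-conquer algorithm [9] removed the $P^2$ term and reached $O(N\log P)$, which is optimal for comparison-based methods.

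However, the benchmarks used in [8, 9] do not officially measure AP. The PASCAL VOC protocol [4] first replaces the precision at each recall by the best precision at the same or a higher recall. It then averages over eleven recall levels (VOC 2007) or over all of them (VOC 2011). This raises a natural question: *can the speed-ups be obtained for the measure that is actually reported?*

The existing methods do not answer it. As we will see, the negative samples can no longer be placed independently, and the most violated ranking for AP can be suboptimal by a constant. One can add the interpolated precision to the state of the dynamic program of Song *et al.* [11], but this takes $O(P^2N^2)$ time. Henderson and Ferrari [5] train for interpolated AP with pseudo-gradients, and Chen *et al.* [3] use interpolation within a perceptron-style update. Both avoid loss-augmented inference. We are not aware of an earlier algorithm for it.

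Our first approach treats the interpolated precisions as the unknowns. The objective then separates over the positive samples, up to an order constraint. Each term is a non-convex sawtooth, and we optimize their sum exactly in logarithmic time per tooth.

Our second approach shows that few of the $PN$ teeth matter. Smoothing them gives a convex problem that is solved by bisection. For the all-point measure, we prove that an exact solution places each positive sample within $O(\sqrt{N\log P})$ positions of the smoothed one. This is the main technical result, and it is tight up to the logarithmic factor.

Our third approach simply rounds the smoothed solution, with a guaranteed error. Finally, we prove lower bounds. They show that a $P^2$ term, which turned out to be removable for AP, is unavoidable for interpolated AP when the scores are given in sorted order and $N\ge P^2$.

## 2 The Interpolated AP-SVM Framework

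We retain the framework of [8, 14] and change only the loss. Throughout, $N\ge P\ge2$, and arithmetic operations and comparisons have unit cost.

**Input and Output.** The input $\mathbf X$ consists of positive samples indexed by $\mathcal P$ and negative samples indexed by $\mathcal N$. An output $\mathbf R$ is a total order of the samples, with $\mathbf R_{ij}=1$ if $\mathbf x_i$ is above $\mathbf x_j$ and $\mathbf R_{ij}=-1$ otherwise. The ground truth $\mathbf R^*$ puts every positive sample above every negative sample.

Let $r_k$ be the number of negative samples above the $k$-th positive sample, so that $0\le r_1\le\dots\le r_P\le N$. The *interleaving rank* of the $j$-th negative sample is $1+|\{k:r_k<j\}|$.

**Joint Feature Vector.** Given parameters $\mathbf w$, the score of a sample is $\mathbf w^\top\psi(\mathbf x)$. The score of a ranking is $\mathbf w^\top\Psi(\mathbf X,\mathbf R)$, where

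$$\Psi(\mathbf X,\mathbf R)=\frac1{PN}\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}\mathbf R_{ij}\big(\psi(\mathbf x_i)-\psi(\mathbf x_j)\big).\tag{1}$$

**Loss Function.** For weights $\omega_k\ge0$ that sum to one, define

$$\Delta_\omega(\mathbf R^*,\mathbf R)=1-\sum_{k=1}^P\omega_k\max_{l\ge k}\frac{l}{l+r_l}.\tag{2}$$

The *all-point* loss has $\omega_k=1/P$. In the 11-point loss, each recall level $i/10$ contributes $1/11$ to the weight with index $\max\{1,\lceil iP/10\rceil\}$. Other sets of recall levels are handled in the same way.

**Parameter Estimation.** We minimize $\frac12\|\mathbf w\|^2+C\xi$ subject to

$$\mathbf w^\top\Psi(\mathbf X,\mathbf R^*)-\mathbf w^\top\Psi(\mathbf X,\mathbf R)\ge\Delta_\omega(\mathbf R^*,\mathbf R)-\xi\quad\text{for all }\mathbf R.\tag{3}$$

The slack $\xi$ bounds the interpolated loss of the ranking by scores. Since interpolation never lowers a precision, the all-point bound is at least as tight as that of AP-SVM for every $\mathbf w$.

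Write the scores as $s^p_1\ge\dots\ge s^p_P$ and $s^n_1\ge\dots\ge s^n_N$. For fixed $\mathbf r$, the rearrangement inequality shows that it is best to list each class in this order. Loss-augmented inference therefore amounts to minimizing

$$E(\mathbf r)=\sum_{k=1}^P\omega_k\max_{l\ge k}\frac l{l+r_l}+\frac2{PN}\sum_{k=1}^P\sum_{j=1}^{r_k}(s^p_k-s^n_j).\tag{4}$$

**Failure of the Greedy Algorithm.** The methods of [8, 9, 14] need the loss to be a sum of functions of the individual interleaving ranks. For $P=N=2$, the interleaving ranks $(2,2)$, $(1,3)$, $(2,3)$ and $(1,2)$ give all-point APs of $\frac34,\frac23,\frac56$ and $\frac12$. Since $\frac34+\frac23\ne\frac56+\frac12$, no such decomposition exists.

Nor can we reuse the output of these methods. Take $N=2P$, $s^p_k=\frac14$ and $s^n_j=0$. For plain AP, placing negative $j$ above positive $k$ gains

$$\frac1P\left(\frac{k}{(j+k)(j+k-1)}-\frac1{4P}\right).$$

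This is unimodal in $k$. For $j\le P$ it is positive at $k=P$, and for $j>P$ it is negative for all $k\le P$. Hence all the positive gains can be collected at once, and every most violated ranking for AP has $r_k=2\sqrt{kP}-k+O(1)$ and $r_P=P$. Under the all-point loss, such a ranking has $E\ge\frac12+\frac5{24}-O(1/P)$. The evenly spaced ranking $r_k=2k$ has $E=\frac13+\frac14+O(1/P)$, which is better by $\frac18-O(1/P)$.

## 3 Efficient Optimization for Interpolated AP-SVM

The first two subsections describe an exact algorithm with the following guarantee. The third describes a faster approximation.

**Theorem 1.** *For any weights $\omega$, the interleaving ranks of a most violated ranking can be computed in $O((N+P^2)\log P)$ time. For the all-point loss, they can be computed in time*

$$O\Big(N\log P+P\min\{P,\sqrt{N\log P}\}\log P\Big).$$

*If the scores are already sorted and only $\mathbf r$ is required, the term $N\log P$ can be replaced by $P\log N$ in both bounds.*

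### 3.1 Efficient Search for Loss-Augmented Inference

Write the interpolated precision at the $k$-th positive sample as $1/(1+\theta_k)$. The vector $\boldsymbol\theta$ lies in

$$\Theta=\{\boldsymbol\theta:0\le\theta_1\le\dots\le\theta_P\le N/P\}.$$

To hold the precision down to this level, at least $\lceil k\theta_k\rceil$ negative samples must be placed above the $k$-th positive sample. The first $b_k=|\{j:s^n_j>s^p_k\}|$ of them outscore it already. We charge for the others using

$$c_k(j)=\frac{2}{PN}\max\{s^p_k-s^n_j,0\},\qquad h_k(x)=\int_0^x c_k(\lceil t\rceil)\,dt .$$

The function $h_k$ is convex and non-decreasing on $[0,N]$. Our new objective is

$$F(\boldsymbol\theta)=\sum_{k=1}^P\left\{\frac{\omega_k}{1+\theta_k}+h_k(\lceil k\theta_k\rceil)\right\}.\tag{5}$$

We pass between the two descriptions by the maps $\theta(\mathbf r)_k=\min_{l\ge k}r_l/l$ and $r(\boldsymbol\theta)_k=\max\{b_k,\lceil k\theta_k\rceil\}$.

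**Proposition 1.** *There is a constant $B$, depending only on the scores, such that $E(\mathbf r)\ge B+F(\theta(\mathbf r))$ and $E(r(\boldsymbol\theta))\le B+F(\boldsymbol\theta)$ for all $\mathbf r$ and all $\boldsymbol\theta\in\Theta$. Hence $\min E=B+\min F$, and both maps take minimizers to minimizers.*

Suppose that we know integer *windows* $[\ell_k,u_k]\subseteq[0,N]$ such that some minimizer of $F$ has $\lceil k\theta_k\rceil\in[\ell_k,u_k]$ for every $k$. Substitute $y=\theta/(1+\theta)$, which ranges over $[0,\bar y]$ with $\bar y=N/(N+P)$. The precision is now linear in $y$, and $\lceil k\theta\rceil>j$ exactly when $y>j/(j+k)$.

We can thus view the $k$-th positive sample as earning $\omega_ky$ and paying *tolls*. It pays $c_k(j+1)$ for passing the position $j/(j+k)$, where $\ell_k\le j<u_k$. It pays an infinite toll for passing $u_k/(u_k+k)$.

Algorithm 1 maximizes the net earnings. Its underlying recursion is standard in scheduling with piecewise linear costs [12, 13]. It is fast here because the earnings change all slopes equally, while a toll only flattens one interval.

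---

**Algorithm 1** *Exact minimization of $F$.*

**input** Windows $[\ell_k,u_k]$.

1. Set $V(y)=0$ on $[0,\bar y]$.
2. For $k=1,\dots,P$:
   - Add $\omega_ky$ to $V(y)$.
   - For each toll of sample $k$, with position $\alpha<\bar y$ and amount $\gamma$, find the largest $\beta\in[\alpha,\bar y]$ with $V(\beta)-V(\alpha)\le\gamma$. Set the slope of $V$ to zero on $(\alpha,\beta]$, keeping $V(0)$ and all other slopes. Record $(\alpha,\beta]$.
3. Set $y=\bar y$.
4. For $k=P,\dots,1$:
   - Visit the intervals recorded for $k$ in reverse order. Whenever $y\in(\alpha,\beta]$, set $y=\alpha$.
   - Set $\theta_k=y/(1-y)$.

**output** $\boldsymbol\theta$.

---

**Proposition 2.** *Algorithm 1 finds a minimizer of $F$ in $O(M\log M)$ time, where $M=\sum_k(u_k-\ell_k+1)$.*

Both propositions are proved in Appendix A. With the trivial windows $[0,N]$, they already give exact inference in $O(PN\log N)$ time.

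### 3.2 Selective Ranking for Loss-Augmented Inference

To find narrow windows, we drop the ceilings in (5) and obtain the convex function

$$G(\boldsymbol\theta)=\sum_{k=1}^P\left\{\frac{\omega_k}{1+\theta_k}+h_k(k\theta_k)\right\}\le F(\boldsymbol\theta).\tag{6}$$

Let $\boldsymbol\theta^*$ minimize $G$ over $\Theta$. It can be located by bisection, in the manner of Ahuja and Orlin [1]. Searching near the solution of a relaxation is a classical strategy for separable convex problems [6]. Since $F$ is neither convex nor continuous, we need a new proximity bound.

**Proposition 3.** *Let $L=1+\ln P$.*

*(i) For any weights, some minimizer of $F$ satisfies $\lfloor\theta^*_k\rfloor\le\theta_k\le\lceil\theta^*_k\rceil$ for all $k$.*

*(ii) For the all-point loss, every minimizer of $F$ satisfies these bounds, as well as*

$$k\,|\theta_k-\theta_k^*|\le8\sqrt{k(1+\theta^*_k)L}\le12\sqrt{NL}\quad\text{for all }k.$$

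The proof is given in Appendix B. The first part holds because the ceilings have no effect when $\theta_k$ is an integer. The intuition for the second is as follows. Rounding costs at most one inverted pair per positive sample. Moving a run of positive samples $x$ positions away from the relaxed solution costs about $x^2/N$ pairs per sample, owing to the curvature of the precision. The two effects balance at $x\approx\sqrt N$, whatever the scores may be.

---

**Algorithm 2** *Selective ranking for interpolated AP.*

**input** Scores and weights.

1. Sort the positive scores and compute $b_1,\dots,b_P$.
2. By bisection, find integers $a_k$ with $(a_k-1)/P\le\theta^*_k\le a_k/P$.
3. Set $W_k=\min\{k,12\sqrt{NL}\}$ for the all-point loss, and $W_k=k$ otherwise.
4. Let the $k$-th window consist of the integers in $[0,N]$ within $W_k+2$ of $ka_k/P$.
5. Compute $\boldsymbol\theta$ using Algorithm 1.

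**output** $r(\boldsymbol\theta)$ and the corresponding interleaving ranks.

---

As in [8], we avoid a full sort of the negative samples by selecting the $j$-th highest score only when it is needed. Appendix B shows that Algorithm 2 meets the bounds of Theorem 1.

### 3.3 Efficient Approximation of Loss-Augmented Inference

If a small error is acceptable, we can stop after step 2 of Algorithm 2 and use $\theta^\circ_k=\max\{a_k-1,0\}/P$.

**Proposition 4.** *The ranking $r(\boldsymbol\theta^\circ)$ can be computed in $O(N\log P)$ time, and*

$$E(r(\boldsymbol\theta^\circ))-\min E\le\epsilon:=\frac1P+\sum_{k=1}^P\frac{\omega_k}k .$$

*For the all-point loss, $\epsilon\le(2+\ln P)/P$.*

The proof is in Appendix B. The error is independent of the magnitude of the scores, so it carries over to training. Suppose that a cutting-plane method stops when the ranking $r(\boldsymbol\theta^\circ)$ violates (3) by at most $\epsilon'$. Increasing $\xi$ by $\epsilon+\epsilon'$ then makes its solution feasible, so the training objective is within $C(\epsilon+\epsilon')$ of the optimum. For the 11-point loss, $\omega_1\ge1/11$ and this guarantee is weak, so the exact algorithm is preferable.

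## 4 Lower Bounds

### 4.1 Unsorted Scores

The $\Omega(N\log P)$ bound of [9] extends to interpolated AP. Let $s^p_k=-2kPN$, and give each negative sample one of the scores $(1-2i)PN$, where $1\le i\le P+1$. Ordering any positive–negative pair against its scores costs at least 2, while the loss lies in $[0,1]$. The most violated ranking therefore follows the scores, and all $(P+1)^N$ assignments of interleaving ranks occur. An algorithm that branches on binary tests needs $N\log_2(P+1)$ of them in the worst case. In this model, Algorithm 2 is optimal for every choice of weights when $N\ge P^2$.

### 4.2 Sorted Scores

The above bound measures only the cost of sorting. To isolate the cost of interpolation, suppose that the scores are given in sorted order. For plain AP, the optimal interleaving rank of the $j$-th negative sample depends on no other negative score and is non-decreasing in $j$ [14]. Each $r_k$ can then be found by binary search, so $O(P\log N)$ scores suffice. Interpolation rules this out.

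**Proposition 5.** *There is a constant $A$ such that the following holds for the all-point loss whenever $P\ge A$ and $N\ge AP$.*

*(i) For some scores, $F$ has two minimizers $\boldsymbol\theta,\boldsymbol\theta'$ with $k(\theta'_k-\theta_k)=\Omega(\min\{P,\sqrt N\})$ for all $P/4\le k\le3P/4$.*

*(ii) Every deterministic algorithm that minimizes $E$ must read $\Omega(\min\{N,P^2\})$ of the sorted negative scores in the worst case.*

The proof is given in Appendix C. By (i), the largest deviation allowed by Proposition 3(ii) is tight up to a factor of $O(\sqrt{\log P})$. By (ii), when $N\ge P^2$, the term $P^2\log P$ in our bound for sorted scores is tight up to its logarithm.

## 5 Discussion

We have shown that a structured SVM can be trained for the interpolated measures of PASCAL VOC with exact and efficient loss-augmented inference. When $N\ge P^2$, inference has the same optimal complexity as for plain AP. For the all-point measure, it is subquadratic at every class ratio that we consider.

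Two algorithmic questions remain open when $N\ll P^2$: whether the all-point problem can be solved exactly in near-linear time, and whether the 11-point problem admits a subquadratic algorithm. Our results concern samples with fixed labels, and do not model the matching of detections to objects. They are also purely theoretical. Whether the tighter training bound improves test accuracy has yet to be examined.

# Supplementary Material

## Appendix A

**Proof of Proposition 1.** Let $B_k=\frac2{PN}\sum_{j\le b_k}(s^p_k-s^n_j)$ and $B=\sum_kB_k$. The difference $s^p_k-s^n_j$ is negative for $j\le b_k$ and non-negative otherwise. Therefore

$$\frac2{PN}\sum_{j\le r_k}(s^p_k-s^n_j)\ge B_k+h_k(r_k),\quad\text{with equality if }r_k\ge b_k.$$

Given $\mathbf r$, the vector $\boldsymbol\theta=\theta(\mathbf r)$ lies in $\Theta$. It satisfies $\max_{l\ge k}l/(l+r_l)=1/(1+\theta_k)$ and $\lceil k\theta_k\rceil\le r_k$. This gives the first inequality.

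Given $\boldsymbol\theta\in\Theta$, the vector $\mathbf r=r(\boldsymbol\theta)$ is non-decreasing and satisfies $b_k\le r_k\le N$. Moreover, $r_l/l\ge\theta_l\ge\theta_k$ for $l\ge k$. This gives the second inequality. $\square$

**Proof of Proposition 2.** Let $\tau_k(y)$ be the sum of the tolls of sample $k$ at positions strictly below $y$. Then

$$F(\boldsymbol\theta)\le1+\sum_kh_k(\ell_k)-\sum_k\big(\omega_ky_k-\tau_k(y_k)\big),$$

with equality when every $\lceil k\theta_k\rceil$ lies in its window. Since some minimizer of $F$ has this property, it suffices to maximize the last sum.

Let $V_k(y)$ be the maximum of its first $k$ terms over $0\le y_1\le\dots\le y_k\le y$. Writing $\mathcal Mg(y)=\max_{y'\le y}g(y')$, we have $V_0=0$ and

$$V_k=\mathcal M(V_{k-1}+\omega_ky-\tau_k).$$

For non-decreasing $\tau$, exchanging the two maximizations gives $\mathcal M(\mathcal Mg-\tau)=\mathcal M(g-\tau)$. The tolls may therefore be applied one at a time.

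Suppose that $V$ is continuous, piecewise linear and non-decreasing. Then $\mathcal M(V-\gamma\mathbf 1[y>\alpha])$ equals $V$ on $[0,\alpha]$, equals $V(\alpha)$ on $(\alpha,\beta]$, and equals $V-\gamma$ on $(\beta,\bar y]$. It has the same three properties, and it is the function computed in step 2. Hence $V=V_k$ after iteration $k$.

Each operation in step 4 moves $y$ to a point $y'\le y$ with $V_{\rm new}(y)=V_{\rm old}(y')-\gamma\mathbf 1[y'>\alpha]$. If iteration $k$ starts at $y$ and ends at $y_k$, all the intermediate points are at least $y_k$. Thus

$$V_k(y)\le V_{k-1}(y_k)+\omega_ky_k-\tau_k(y_k).$$

Summing over $k$ shows that the output attains $V_P(\bar y)$.

For the running time, store the linear pieces of $V$ in a balanced search tree, with slopes recorded relative to a common offset. Adding $\omega_ky$ changes only the offset. To apply a toll, split the piece containing $\alpha$. Then walk to the right, accumulating slope times length and deleting pieces, until $\beta$ is reached. Split the last piece at $\beta$ and insert one flat piece. Each toll creates $O(1)$ pieces and each piece is deleted at most once, so there are $O(M)$ tree operations in total. $\square$

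## Appendix B

We first establish four lemmas, from which Propositions 3 and 4 and Theorem 1 will follow. The first adapts the standard threshold method for chain constraints.

**Lemma 1.** *For some minimizer $\boldsymbol\theta^*$ of $G$, integers $0\le a_1\le\dots\le a_P\le N$ with $(a_k-1)/P\le\theta_k^*\le a_k/P$ can be found using $O(P\log N)$ operations and look-ups of sorted scores.*

*Proof.* For $0\le t<N/P$, the right derivative of the $k$-th term of $G$ is

$$d_k(t)=k\,c_k(\lfloor kt\rfloor+1)-\frac{\omega_k}{(1+t)^2},$$

which is non-decreasing in $t$. Let $K(t)$ be the largest $i\in\{0,\dots,P\}$ that minimizes $\sum_{k>i}d_k(t)$. If $i<K(t)$ and $t'>t$, then $\sum_{i<k\le K(t)}d_k(t')\ge\sum_{i<k\le K(t)}d_k(t)\ge0$. Hence $K$ is non-decreasing.

Define $\theta^*_k=\inf(\{t:K(t)\ge k\}\cup\{N/P\})$. For any $\boldsymbol\theta\in\Theta$,

$$G(\boldsymbol\theta)=G(\mathbf 0)+\int_0^{N/P}\sum_{k:\theta_k>t}d_k(t)\,dt .$$

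The sum runs over a suffix of the indices, and $\boldsymbol\theta^*$ minimizes it for all but finitely many $t$. So $\boldsymbol\theta^*$ minimizes $G$.

Let $a_k$ be the least integer $a\in[0,N)$ with $K(a/P)\ge k$, or $N$ if there is none. These integers have the required property. Suppose we know that the indices with $a_k\in[\alpha,\beta]$ are exactly those in $(i_1,i_2]$, where $\alpha<\beta$. For $\mu=\lfloor(\alpha+\beta)/2\rfloor$, the value $K(\mu/P)=|\{k:a_k\le\mu\}|$ lies in $[i_1,i_2]$. It can therefore be found by scanning only these indices. We recurse on the two halves, skipping any with no indices. Each index takes part in $O(\log N)$ rounds. $\square$

Call $i$ a *cut* if $i\in\{0,P\}$ or $\theta^*_i<\theta^*_{i+1}$. Let $\rho_k=\omega_k/(1+\theta^*_k)^2$.

**Lemma 2.** *There are numbers $\lambda_k\ge0$ with the following properties.*

*(a) $c_k(j)\le\lambda_k$ for $j\le\lceil k\theta_k^*\rceil$, and $c_k(j)\ge\lambda_k$ for $j>\lfloor k\theta_k^*\rfloor$.*

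*(b) If $S=(i,e]$ and $e$ is a cut, then $\sum_Sk\lambda_k\ge\sum_S\rho_k$.*

*(c) If $S=(i,e]$ and $i$ is a cut, then $\sum_Sk\lambda_k\le\sum_S\rho_k$ and $\sum_S\lambda_k\le\sum_S\rho_k/k$.*

*Proof.* Extend $h_k$ by $0$ below $0$ and by $+\infty$ above $N$. Raising negative coordinates to zero does not increase $G$, so $\boldsymbol\theta^*$ minimizes $G$ over all $-1<\theta_1\le\dots\le\theta_P$. The functions $h_k$ and the order constraints are polyhedral, and the remaining terms are smooth near $\boldsymbol\theta^*$. The subdifferential sum rule [10, Theorem 23.8] therefore gives $\lambda_k\in\partial h_k(k\theta^*_k)$ and multipliers $\mu_i\ge0$, vanishing at the cuts, with

$$k\lambda_k-\rho_k=\mu_{k-1}-\mu_k .$$

Non-negativity and (a) hold for any subgradient of $h_k$. Summing over $S$ gives $\sum_S(k\lambda_k-\rho_k)=\mu_i-\mu_e$, which proves (b) and the first part of (c). The latter holds for every right endpoint $e$, and $1/k$ is decreasing, so summation by parts gives the second part. $\square$

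**Lemma 3.** *Let $\boldsymbol\theta\in\Theta$.*

*(a) Let $e\ge1$ be a cut, $t\ge\theta^*_e$ and $S(s)=\{k\le e:\theta_k>s\}$. Lowering the coordinates in $S(t)$ to $t$ gives $\boldsymbol\theta'\in\Theta$ with*

$$F(\boldsymbol\theta)-F(\boldsymbol\theta')\ge\int_t^\infty\sum_{k\in S(s)}\Big(k\lambda_k-\frac{\omega_k}{(1+s)^2}\Big)ds-\sum_{k\in S(t)}\lambda_k(\lceil kt\rceil-kt).$$

*(b) Let $i<P$ be a cut, $0\le t\le\theta^*_{i+1}$ and $S(s)=\{k>i:\theta_k<s\}$. Raising the coordinates in $S(t)$ to $t$ gives $\boldsymbol\theta'\in\Theta$ with*

$$F(\boldsymbol\theta)-F(\boldsymbol\theta')\ge\int_0^t\sum_{k\in S(s)}\Big(\frac{\omega_k}{(1+s)^2}-k\lambda_k\Big)ds-\sum_{k\in S(t)}\lambda_k(\lceil kt\rceil-kt).$$

*Both integrands are non-negative. If all weights are positive, they are positive whenever $s\neq t$ and $S(s)\ne\emptyset$.*

*Proof.* Both operations preserve the order and the range of the coordinates. In case (a), Lemma 2(a) gives, for $k\in S(t)$,

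$$h_k(\lceil k\theta_k\rceil)-h_k(\lceil kt\rceil)\ge\lambda_k(\lceil k\theta_k\rceil-\lceil kt\rceil)\ge k\lambda_k(\theta_k-t)-\lambda_k(\lceil kt\rceil-kt),$$

because every increment removed is at least $\lambda_k$. The same inequalities hold in case (b), because every increment added is at most $\lambda_k$. Adding $\omega_k/(1+\theta_k)-\omega_k/(1+t)$, writing the differences as integrals and summing over $S(t)$ gives the two bounds.

In (a), $S(s)$ is an interval ending at $e$, and $\theta^*_k\le t\le s$ on it. In (b), it is an interval starting at $i+1$, and $\theta_k^*\ge t\ge s$ on it. The claims about the integrands thus follow from Lemma 2(b) and 2(c). $\square$

**Lemma 4.** *Let $1\le m\le P$ and $\kappa>0$, and let $f:[0,D)\to[1,\infty)$ be non-increasing. Suppose that*

$$\int_0^Dyf(y)\,dy\le2\kappa mL,\qquad\text{and}\qquad\int_x^Dyf(y)\,dy\le\kappa f(x)\ \text{ whenever }f(x)\le m/2 .$$

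*Then $D^2\le14\kappa L$.*

*Proof.* Let $x_i=\sqrt{8\kappa L+4\kappa i}$. If $x_0<D$, the first hypothesis gives $f(x_0)x_0^2/2\le2\kappa mL$, that is, $f(x_0)\le m/2$. If $x_{i+1}<D$, the second gives

$$2\kappa f(x_{i+1})\le\int_{x_i}^{x_{i+1}}yf(y)\,dy\le\kappa f(x_i).$$

Hence $1\le f(x_i)\le m2^{-i-1}$ whenever $x_i<D$. This is impossible for $i=\lfloor\log_2m\rfloor$, so $D^2\le8\kappa L+4\kappa\log_2m\le14\kappa L$. $\square$

**Proof of Proposition 3.** When $t$ is an integer, the last sum in each bound of Lemma 3 vanishes. Start from a minimizer of $F$. Apply Lemma 3(a) with $t=\lceil\theta^*_e\rceil$ at every cut $e\ge1$, and then Lemma 3(b) with $t=\lfloor\theta^*_{i+1}\rfloor$ at every cut $i<P$. No step increases $F$, and the raising steps preserve the upper bounds. This proves (i). For the all-point loss, any step that changes the vector strictly decreases $F$, so every minimizer already satisfies these bounds.

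Now let $\boldsymbol\theta$ be a minimizer for the all-point loss and fix an index $m$. Put

$$T=1+\theta^*_m,\qquad\kappa=4T/m,\qquad\hat\lambda_k=PT^2\lambda_k .$$

There are two cases to consider.

*Case 1: $\theta_m>\theta_m^*$.* Let $e\ge m$ be the last index with $\theta^*_e=\theta^*_m$. Then $e$ is a cut, and $D=\theta_e-\theta^*_e$ satisfies $\theta_m-\theta^*_m\le D<1$. For $0\le y<D$, define

$$S_y=\{k\le e:\theta_k>\theta^*_m+y\},\qquad f(y)=\sum_{k\in S_y}k\hat\lambda_k .$$

The function $f$ is non-increasing, and Lemma 2(b) gives $f(y)\ge|S_y|\ge1$. Multiplied by $PT^2$, the integrand of Lemma 3(a) at $s=\theta^*_m+y$ is

$$f(y)-|S_y|\frac{T^2}{(T+y)^2}\ge f(y)\frac{y}{T+y}\ge\frac{yf(y)}{2T}.$$

Since $\boldsymbol\theta$ is a minimizer, Lemma 3(a) with $t=\theta_m^*+x$ yields

$$\int_x^Dyf(y)\,dy\le2T\sum_{k\in S_x}\hat\lambda_k\qquad(0\le x<D).\tag{7}$$

If $f(x)\le m/2$, then $S_x$ is an interval of at most $m/2$ indices ending at $e\ge m$. All its indices exceed $m/2$, so the right side of (7) is at most $\kappa f(x)$.

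For $x=0$, every $k\in S_0$ has $1+\theta_k^*>\theta_k>T-1$. Together with $1+\theta^*_k\ge1$, this gives $1+\theta^*_k\ge T/2$. Let $i$ be the number of indices with $1+\theta^*_k<T/2$. Then $i$ is a cut and $S_0\subseteq(i,e]$. By Lemma 2(c), $\sum_{S_0}\hat\lambda_k\le\sum_{i<k\le e}4/k\le4L$. The right side of (7) is thus at most $8TL=2\kappa mL$, and Lemma 4 applies.

*Case 2: $\theta_m<\theta_m^*$.* Let $i<m$ be the number of indices with $\theta^*_k<\theta^*_m$, which is a cut, and let $D=\theta^*_m-\theta_m$. For $0\le y<D$, define

$$S_y=\{k>i:\theta_k<\theta^*_m-y\},\qquad f(y)=|S_y| .$$

The set $S_y$ is an interval that starts at $i+1$ and contains $m$. Lemma 2(c) gives $\sum_{S_y}k\hat\lambda_k\le f(y)$ and $\sum_{S_y}\hat\lambda_k\le\sum_{S_y}1/k$. Multiplied by $PT^2$, the integrand of Lemma 3(b) at $s=\theta^*_m-y$ is therefore at least

$$f(y)\left(\frac{T^2}{(T-y)^2}-1\right)\ge\frac{yf(y)}{2T}.$$

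The integrand is non-negative on the rest of its range, so (7) holds again. Its right side is at most $2T\sum_{S_x}1/k\le2TL$. If $f(x)\le m/2$, all indices in $S_x$ exceed $m/2$, and the right side is at most $\kappa f(x)$. So Lemma 4 applies here too.

In both cases, $|\theta_m-\theta^*_m|^2\le56TL/m$. Since $mT\le P+N\le2N$, this proves (ii). $\square$

**Proof of Theorem 1.** We have $|k\theta^*_k-ka_k/P|\le1$, so the windows are valid by Proposition 3. The output is exact by Propositions 1 and 2. In general $M=O(P^2)$, and for the all-point loss $M=O(P\min\{P,\sqrt{N\log P}\})$. With sorted scores, each $b_k$ is found by binary search, and the total time is $O(P\log N+M\log P)$.

Now suppose that the scores are unsorted. If $N\le P^3$, we sort them in $O(N\log P)$ time. Otherwise, we obtain the $b_k$ by locating each negative score among the sorted positive scores, and answer look-ups by deferred sorting [7]. Specifically, consider a balanced binary tree on the ranks $1,\dots,N$. When a look-up first passes through a node, we split its scores at their median in linear time [2].

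Algorithm 1 makes $O(P^2)$ look-ups. A further $P$ look-ups, at the ranks $r_k$, partition the negative samples by interleaving rank. In Lemma 1, each index $k$ makes one look-up per round. After round $d$, its remaining look-ups lie among $O(N/2^d+1)$ consecutive ranks, which meet $O(1)$ nodes of depth $d$. Thus $O(P^2+Pd)$ nodes of depth $d$ are split, at a total cost of

$$O\Big(N\sum_{d\ge0}\min\{1,(P^2+Pd)2^{-d}\}\Big)=O(N\log P).$$

Walking down the tree takes $O((P^2+P\log N)\log N)=O(N)$ time overall. Finally, $P\log N=O(N\log P)$. $\square$

**Proof of Proposition 4.** The running time follows from the previous proof with Algorithm 1 omitted. Since $\theta^*_k-1/P\le\theta^\circ_k\le\theta^*_k$, we have $F(\boldsymbol\theta^\circ)\le F(\boldsymbol\theta^*)+1/P$. By Lemma 2(a) and 2(c),

$$F(\boldsymbol\theta^*)-G(\boldsymbol\theta^*)\le\sum_k\lambda_k\le\sum_k\frac{\omega_k}{k} .$$

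As $G(\boldsymbol\theta^*)\le\min F$, Proposition 1 completes the proof. $\square$

## Appendix C

We prove Proposition 5 by showing that the minimizer of $F$ must jump over a certain interval as the scores vary continuously. We make no attempt to optimize constants. Take $A=10^8$ and

$$z=\left\lfloor\frac N{2P}\right\rfloor,\qquad\eta=\frac1{100}\min\{1,\sqrt{z/P}\}.$$

Then $z\ge10^4$, $\eta P\ge10^4$ and $\eta P=\Theta(\min\{P,\sqrt N\})$. Give all negative samples the score $0$ and all positive samples the score $\gamma N/2$, where $\gamma>0$. Then

$$P\,F(\boldsymbol\theta)=\sum_k\left\{\frac1{1+\theta_k}+\gamma\lceil k\theta_k\rceil\right\}.$$

Let $\bar\theta$ denote the mean of the coordinates of $\boldsymbol\theta$. Call $k$ *central* if $P/4\le k\le3P/4$.

**Lemma 5.** *Every minimizer satisfies $\sum_k|\theta_k-\bar\theta|\le4$, and $|\theta_k-\bar\theta|\le16/P$ for central $k$. If $\bar\theta\le z+1$, then $\gamma\ge1/(Pz^2)$.*

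*Proof.* Compare $\boldsymbol\theta$ with the constant vector $\bar\theta$. By the convexity of $1/(1+t)$, optimality requires $\sum_kk\theta_k\le\sum_k(k\bar\theta+1)$. Hence

$$P\ge\sum_kk(\theta_k-\bar\theta)=\frac14\sum_{k,l}|\theta_k-\theta_l|\ge\frac P4\sum_k|\theta_k-\bar\theta|.$$

For central $k$, monotonicity implies that at least $P/4$ coordinates are at least as far from $\bar\theta$ as $\theta_k$ is. This gives the second claim.

If $\bar\theta\le z+1$, then $\theta_P\le z+5$, so adding 1 to every coordinate keeps the vector in $\Theta$. Optimality now requires $\gamma P(P+1)/2\ge P/(z+7)^2$, which gives the last claim. $\square$

**Lemma 6.** *For no $\gamma>0$ does a minimizer satisfy $z+\eta\le\bar\theta\le z+2\eta$.*

*Proof.* Suppose that one does, and put $x_k=\theta_k-z$. By Lemma 5, $|x_k|\le5$ and $\sum_kx_k^2\le4P\eta^2+16$. We compare $\boldsymbol\theta$ with the constant vector $z$ and with the vector $(z+2x_k)_k$, both of which lie in $\Theta$. For the precision terms,

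$$\frac1{1+z}+\frac1{1+z+2x_k}-\frac2{1+z+x_k}=\frac{2x_k^2}{(1+z)(1+z+x_k)(1+z+2x_k)}\le\frac{3x_k^2}{z^3}.$$

With $y_k=kx_k$, the corresponding difference of the ceilings is $\lceil2y_k\rceil-2\lceil y_k\rceil$. This equals $-1$ if $y_k\in(i,i+\frac12]$ for some integer $i$, and $0$ otherwise. Let $Q$ be the number of indices of the first kind. Optimality gives $\gamma Q\le3(4P\eta^2+16)/z^3$. By Lemma 5,

$$Q\le P\left(\frac{12P\eta^2}{z}+\frac{48}z\right)\le0.006P.\tag{8}$$

We now bound $Q$ from below. For central $k$, Lemma 5 gives $\eta/2\le x_k\le3\eta$. Moreover,

$$y_{k+1}-y_k=x_k+(k+1)(x_{k+1}-x_k).$$

Over consecutive central indices, the last term is non-negative and sums to at most 32. The central values $y_k$ therefore span an interval $I$ of length at least $\eta P/5$, and the intervals $[y_k,y_k+x_k)$ cover all of $I$ except a set of measure at most 32.

The set $U=\bigcup_{i\in\mathbb Z}(i+3\eta,i+\frac12]$ meets $I$ in measure at least $0.47(\eta P/5-1)$. If $[y_k,y_k+x_k)$ meets $U$ for a central $k$, then $k$ is counted by $Q$. Hence

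$$3\eta Q\ge0.47(\eta P/5-1)-32\ge0.09\,\eta P.$$

This gives $Q\ge0.03P$, contradicting (8). $\square$

**Proof of Proposition 5.** Let $\gamma$ range over $\Gamma=[1/(2Pz^2),\,2P]$. Call $\mathbf r$ *admissible* if it minimizes $E$ for some $\gamma\in\Gamma$. In that case $\boldsymbol\theta=\theta(\mathbf r)$ minimizes $F$. Also $r_k=\lceil k\theta_k\rceil$, since otherwise the first inequality of Proposition 1 would be strict.

By Lemma 6, an admissible vector is either *low* ($\bar\theta<z+\eta$) or *high* ($\bar\theta>z+2\eta$). At the left end of $\Gamma$, all minimizers are high by Lemma 5. At the right end, the only minimizer is $\mathbf r=\mathbf 0$, which is low.

Now make the negative scores distinct by setting $s^n_j=-\varepsilon j$. There are finitely many vectors $\mathbf r$, the objective is continuous in $(\gamma,\varepsilon)$, and $\Gamma$ is compact. Thus, for small $\varepsilon>0$, all minimizers remain admissible, and they remain high at the left end and low at the right end. The values of $\gamma$ with a low minimizer and those with a high minimizer form two non-empty closed sets that cover $\Gamma$, so they intersect. Fix a $\gamma$ in the intersection, with a low minimizer $\mathbf r$ and a high minimizer $\mathbf r'$.

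By Proposition 1, both $\boldsymbol\theta=\theta(\mathbf r)$ and $\boldsymbol\theta'=\theta(\mathbf r')$ minimize $F$ for these scores. Since $\mathbf r$ and $\mathbf r'$ are admissible, Lemma 5 gives, for central $k$,

$$k(\theta'_k-\theta_k)\ge\frac{\eta P}4-8,\qquad r'_k-r_k\ge\frac{\eta P}5,\qquad r'_{k+1}-r'_k\ge\theta'_k-1\ge z-1 .$$

The first inequality proves (i).

Let $g=\lfloor\min\{z-1,\eta P/5\}\rfloor$. For central $k$, the integer intervals $(r'_k-g,r'_k]$ are disjoint and are contained in $(r_k,r'_k]$. Their union $J$ has size $\Omega(P\min\{z,P\})=\Omega(\min\{N,P^2\})$. Every $j\in J$ has different interleaving ranks under $\mathbf r$ and $\mathbf r'$.

Suppose that an algorithm outputs a minimizer $\mathbf r''$ on this instance without reading $s^n_j$ for some $j\in J$. At least one of $\mathbf r$ and $\mathbf r'$, say $\tilde{\mathbf r}$, gives $j$ a different interleaving rank than $\mathbf r''$ does. By (4), $E(\tilde{\mathbf r})-E(\mathbf r'')$ is then a non-constant affine function of $s^n_j$, and it vanishes at the current value. A small change in $s^n_j$ keeps the scores sorted and makes this difference negative. The algorithm still outputs $\mathbf r''$, which is no longer a minimizer. Hence it must read every score in $J$, which proves (ii). $\square$
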